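# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR SEQUENTIAL RECURSIVE DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

#### Abstract

Let $f_n$ be Isogai's recursive kernel estimator of a density $f$ on $R^p$ with bounded continuous second derivatives, and let $f(x)>0$. Isogai (1987) proved, for a second-order kernel and under six conditions on the bandwidths $h_n$, that $(N(t)h_{N(t)}^p)^{1/2}(f_{N(t)}(x)-f(x))$ is asymptotically normal whenever $\pi(t)\to\infty$ and $N(t)/\pi(t)$ tends in probability to a positive discrete random variable $\theta$. We give a short proof, based on a one-sided bound by a maximum over a window of sample sizes. It uses three of the six bandwidth conditions and does not need $\theta$ to be discrete.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent random vectors in $R^p$, defined on a probability space $(\Omega,\mathcal B,P)$, with common density $f$. Given a kernel $K$, bandwidths $h_n>0$ and a constant $a\in(0,1]$, put

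$$a_n=a/n,\qquad K_n(x,y)=h_n^{-p}K((x-y)/h_n),\qquad \beta_{mn}=\prod_{j=m+1}^n(1-a_j),$$

an empty product being 1. The estimator of Isogai [7] starts from $f_0=K$ and is updated by $f_n(x)=(1-a_n)f_{n-1}(x)+a_nK_n(x,X_n)$. Thus

$$f_n(x)=\sum_{j=1}^n a_j\beta_{jn}K_j(x,X_j)+\beta_{0n}K(x),\qquad \sum_{j=1}^n a_j\beta_{jn}+\beta_{0n}=1. \tag{1.1}$$

In sequential work the sample size is a random variable $N(t)$, which may depend on the observations. Carroll [4] and Isogai [8] obtained asymptotic normality of density estimators when $N(t)/\pi(t)\to1$ in probability for some constants $\pi(t)\to\infty$. Isogai [9] allowed the limit to be a positive discrete random variable $\theta$, and this is the theorem we reprove. The proof in [9] follows Anscombe [1] and Rényi [12]. It treats the index $[\theta\pi(t)]$ by a mixing lemma and then shows that passing to $N(t)$ causes a negligible error. The second step takes up an appendix, because the weights, the bias and the norming all change with the index.

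For sums of independent identically distributed variables, discreteness of $\theta$ was removed by Mogyoródi [11] and by Blum, Hanson and Rosenblatt [3]. Durrett and Resnick [6] work through functional limit theorems. Berti, Crimaldi, Pratelli and Rigo [2] give a general transfer theorem, and Tuong [13] treats non-identically distributed summands. In [2] and [13] a mixing or stable limit theorem is combined with a separate oscillation condition. Isogai [10] also extended the class of sample sizes in [9]. We know that paper only from its summary and opening lines, and we claim no novelty for admitting a non-discrete $\theta$.

Our aim is a simpler proof, and it rests on two observations.

First, the normalized error equals $c_nT_n+d_n$, where $T_n$ is a standardized sum of independent variables and $c_n,d_n$ are convergent sequences of constants. Such sequences may be evaluated at any index that tends to infinity in probability. So the bias and the norming need no estimates uniform in the index.

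Second, $T_{N(t)}$ need not be approximated by its value at another index. For a test function $g$, we bound $g(T_{N(t)})$ from above by the maximum of $g(T_k)$ over a short window containing $N(t)$. A single inequality for this maximum (Lemma 2.2) replaces the mixing lemma, the limit theorem at $[\theta\pi(t)]$ and the appendix of [9]. The lower bound comes from replacing $g$ by $-g$.

The ingredients are classical. The factorization of $\beta_{jn}$ appears in [9]. Maximal inequalities over short windows go back to [1], and the deletion of an initial segment of the sum is used in [12]. The asymptotic independence of a fixed event from remote summands is used as in [3]. What we add is the one-sided argument and the order of the reductions.

Section 2 contains the assumptions and two lemmas. The theorem is stated and proved in Section 3.

## 2. Auxiliary Results

Throughout, $f$ has bounded continuous second partial derivatives on $R^p$, and $K$ is a bounded integrable Borel function with

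$$\int K(u)\,du=1,\qquad \int\|u\|^2|K(u)|\,du<\infty,\qquad \int u_iK(u)\,du=0\quad(i=1,\dots,p).$$

The bandwidths tend to zero and satisfy the following conditions as $n\to\infty$. The labels are those of [9], and the prime indicates that monotonicity is not required.

- (H1′) $\;nh_n^p\to\infty$.
- (H3) $\;n^{1-2a}h_n^p\sum_{j=1}^n j^{2(a-1)}h_j^{-p}\to\beta$ for some constant $\beta>0$.
- (H5) $\;(n^{1-2a}h_n^p)^{1/2}\sum_{j=1}^n j^{a-1}h_j^2\to0$.

EXAMPLE ([9]). These conditions hold for $h_n=n^{-r/p}$ if $\max\{p/(p+4),1-2a\}<r<1$, and then $\beta=1/(2a+r-1)$.

We fix a point $x$ with $f(x)>0$ and write

$$\sigma^2(x)=a^2\beta f(x)\int K^2(u)\,du.$$

The letter $Z$ denotes a standard normal variable, and $C$ denotes positive constants that may depend on $x$. For independent random variables $Y_1,Y_2,\dots$ with mean zero and finite variances, put

$$S_n=\sum_{j=1}^nY_j,\qquad s_n=(1+ES_n^2)^{1/2},\qquad T_n=S_n/s_n,$$

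with $s_0=1$. The added 1 keeps $s_n$ positive. We use three textbook facts about such variables (see [5], Sections 2.5, 3.4, 4.4 and 4.7).

**(a)** *Lindeberg's theorem, bounded case.* If $s_n\to\infty$ and $\max_{j\le n}\|Y_j\|_\infty=o(s_n)$, then $T_n\to Z$ in law.

**(b)** *Doob's inequality.* For $n\le n'$ we have $E\max_{n\le k\le n'}(S_k-S_n)^2\le4(s_{n'}^2-s_n^2)$.

**(c)** *The zero-one law.* Let $\mathcal G_m$ be the $\sigma$-field generated by $Y_{m+1},Y_{m+2},\dots$. Then $E|P(A\mid\mathcal G_m)-P(A)|\to0$ for every $A\in\mathcal B$. Indeed, the reversed martingale $P(A\mid\mathcal G_m)$ converges in $L^1$ to $P(A\mid\bigcap_m\mathcal G_m)$, and the tail $\sigma$-field is trivial.

The first lemma contains everything we need to know about the estimator.

LEMMA 2.1. *Under the assumptions above, there are independent bounded random variables $Y_n$ with mean zero, and constants $c_n\to\sigma(x)$ and $d_n\to0$, such that*

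$$(nh_n^p)^{1/2}(f_n(x)-f(x))=c_nT_n+d_n\qquad(n\ge1). \tag{2.1}$$

*Moreover, for some constant $\lambda>0$,*

$$s_n\to\infty,\qquad s_n^2/s_{n-1}^2\le1+\lambda/n\quad(n\ge1),\qquad T_n\to Z\ \text{ in law}. \tag{2.2}$$

PROOF. Since $\log(1-a_j)=-a/j+O(j^{-2})$ for $j\ge2$, the sequence $n^a\beta_{1n}$ has a limit $c\in(0,\infty)$. Put $\gamma_n=\beta_{1n}/c$ and $w_n=a_n/\gamma_n$. Then

$$\gamma_n\sim n^{-a},\qquad w_n\sim an^{a-1},\qquad a_j\beta_{jn}=\gamma_nw_j,\qquad \beta_{0n}=O(\gamma_n).$$

Let $\xi_n=K_n(x,X_n)$ and $Y_n=w_n(\xi_n-E\xi_n)$. By (1.1), the identity (2.1) holds with

$$c_n=(nh_n^p)^{1/2}\gamma_ns_n,\qquad d_n=(nh_n^p)^{1/2}\Big\{\beta_{0n}(K(x)-f(x))+\gamma_n\sum_{j=1}^nw_j(E\xi_j-f(x))\Big\}.$$

Taylor's formula gives $|f(x-hu)-f(x)+hu\cdot\nabla f(x)|\le Ch^2\|u\|^2$. Integrating this expansion against $K$, and then against $K^2\le C|K|$, we obtain

$$E\xi_n=f(x)+O(h_n^2),\qquad h_n^pE\xi_n^2\to\kappa:=f(x)\int K^2(u)\,du>0. \tag{2.3}$$

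Put $q_n=n^{2a-1}h_n^{-p}$, so that $nh_n^p\gamma_n^2\sim1/q_n$. In this notation (H3) and (H5) read

$$\sum_{j=1}^nq_j/j\sim\beta q_n,\qquad \sum_{j=1}^nj^{a-1}h_j^2=o(q_n^{1/2}). \tag{2.4}$$

The second sum is at least $h_1^2$, so $q_n\to\infty$. By (2.3) and (2.4),

$$|d_n|\le Cq_n^{-1/2}\Big(1+\sum_{j=1}^nj^{a-1}h_j^2\Big)\to0.$$

Next, (2.3) gives $EY_n^2\sim a^2\kappa q_n/n$. The series $\sum q_j/j$ diverges by (2.4), so summation yields

$$s_n^2\sim a^2\kappa\beta q_n=\sigma^2(x)q_n.$$

Hence $s_n\to\infty$ and $c_n\to\sigma(x)$. Also $1-s_{n-1}^2/s_n^2=EY_n^2/s_n^2\sim1/(\beta n)$, which gives the second assertion of (2.2). Finally, by (H1′),

$$\|Y_n\|_\infty\le Cn^{a-1}h_n^{-p}=Cq_n^{1/2}(nh_n^p)^{-1/2}=o(s_n).$$

As $s_n$ is nondecreasing and unbounded, $\max_{j\le n}\|Y_j\|_\infty=o(s_n)$, and (a) applies. ∎

The second lemma concerns the maximum over a window.

LEMMA 2.2. *Let $Y_n$ be independent random variables with mean zero and finite variances satisfying (2.2). Let $g$ be a real function with $|g|\le1$ and $|g(u)-g(v)|\le|u-v|$. For $\delta>0$ put*

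$$W_n=\max_{n\le k\le(1+\delta)n}g(T_k),\qquad \rho=(e^{\lambda\delta}-1)^{1/2}.$$

*Then for every $A\in\mathcal B$,*

$$\limsup_{n\to\infty}E[1_AW_n]\le P(A)\{Eg(Z)+3\rho\}.$$

PROOF. Let $k$ range over the window $n\le k\le(1+\delta)n$. By (2.2),

$$s_k^2/s_n^2\le(1+\lambda/n)^{k-n}\le e^{\lambda\delta}=1+\rho^2.$$

Therefore $0\le1-s_n/s_k\le s_k/s_n-1\le\rho$, and

$$|T_k-T_n|=\Big|\frac{S_k-S_n}{s_k}-\Big(1-\frac{s_n}{s_k}\Big)T_n\Big|\le\frac{|S_k-S_n|}{s_n}+\rho|T_n|.$$

We have $E\max_k|S_k-S_n|\le2\rho s_n$ by (b), and $E|T_n|\le1$. Thus

$$EW_n\le Eg(T_n)+3\rho. \tag{2.5}$$

For $m<n$ let $W_n'=\max_kg((S_k-S_m)/s_k)$. This variable is $\mathcal G_m$-measurable and bounded by 1, and $E|W_n-W_n'|\le E|S_m|/s_n\le s_m/s_n$. Consequently

$$
\begin{aligned}
E[1_AW_n]&\le E[P(A\mid\mathcal G_m)W_n']+s_m/s_n\\
&\le P(A)EW_n+E|P(A\mid\mathcal G_m)-P(A)|+2s_m/s_n.
\end{aligned}
$$

Let $n\to\infty$, using (2.5) and (2.2). Then let $m\to\infty$, using (c). ∎

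## 3. Main Result

For each $t>0$ let $N(t)$ be a positive integer-valued random variable on $(\Omega,\mathcal B,P)$. It need not be a stopping rule, and it may depend on the observations in any way.

DEFINITION. We say that $N(t)$ satisfies *Condition A′* if there are positive numbers $\pi(t)\to\infty$ and a random variable $\theta$ with values in $(0,\infty)$ such that $N(t)/\pi(t)\to\theta$ in probability as $t\to\infty$.

REMARK. Condition A of [9] is Condition A′ with $\theta$ discrete, and all the assumptions of Section 2 are among those of [9]. So the theorem below contains the theorem of [9]. We do not use conditions (H2), (H4) and (H6) of that paper, the monotonicity of $h_n$ and $nh_n^p$, or the condition $\|u\|^p|K(u)|\to0$.

THEOREM. *Let $f$ and $K$ be as in Section 2, let $h_n\to0$ satisfy* (H1′), (H3) *and* (H5)*, and let $N(t)$ satisfy Condition A′. Then at every point $x$ with $f(x)>0$,*

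$$(N(t)h_{N(t)}^p)^{1/2}(f_{N(t)}(x)-f(x))\longrightarrow N(0,\sigma^2(x))\quad\text{in law as }t\to\infty,$$

*where $\sigma^2(x)=a^2\beta f(x)\int K^2(u)\,du$.*

PROOF. Write $N=N(t)$ and use the notation of Lemma 2.1. Since $N\to\infty$ in probability, $c_N\to\sigma(x)$ and $d_N\to0$ in probability. By (2.1) and Slutsky's theorem it remains to prove that $T_N\to Z$ in law. For this it is enough to show that

$$\limsup_{t\to\infty}Eg(T_N)\le Eg(Z) \tag{3.1}$$

for every $g$ as in Lemma 2.2. Indeed, (3.1) then holds for $-g$ as well, and bounded Lipschitz functions determine convergence in law.

Fix $g$ and $\delta>0$. The open intervals $(l,(1+\delta)l)$ with $l$ a positive rational cover $(0,\infty)$. Hence there are a countable partition of $\Omega$ into events $A_i$ and numbers $l_i>0$ such that

$$l_i<\theta<(1+\delta)l_i\quad\text{on }A_i.$$

Fix $i$ and put $n(t)=\lceil l_i\pi(t)\rceil$. By Condition A′, the same strict inequalities hold for $N/\pi(t)$ on $A_i$, outside an event whose probability tends to zero. When they hold, we have $n(t)\le N\le(1+\delta)n(t)$, and so $g(T_N)\le W_{n(t)}$. Both sides are bounded by 1 in absolute value, so Lemma 2.2 gives

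$$\limsup_{t\to\infty}E[1_{A_i}g(T_N)]\le\limsup_{t\to\infty}E[1_{A_i}W_{n(t)}]\le P(A_i)\{Eg(Z)+3\rho\}.$$

Since $|E[1_{A_i}g(T_N)]|\le P(A_i)$ and $\sum_iP(A_i)=1$, Fatou's lemma allows us to sum over $i$:

$$\limsup_{t\to\infty}Eg(T_N)\le Eg(Z)+3(e^{\lambda\delta}-1)^{1/2}.$$

Letting $\delta\to0$ proves (3.1), and with it the theorem. ∎
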